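# Two values suffice: empty cores and hardness in symmetric additively separable hedonic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardness proofs for stability in additively separable hedonic games typically use several carefully tuned values. We show that any one positive value $a$ and any one negative value $-b$ suffice, even for symmetric preferences. Let $\rho=\max\{a/b,\,b/a\}$. First, we prove that the smallest symmetric game with these two values and an empty core has between $\rho+2$ and $27\rho+63$ players. Secondly, for all fixed rational $a,b>0$, deciding whether the core or the strict core of such a game is non-empty is $\Sigma_2^p$-complete. Finally, for the same games, verifying that the grand coalition is contractual strict core stable or Pareto optimal is coNP-complete. For every fixed $\varepsilon>0$, the hardness results also hold for $n$-player games in which $a$ and $b$ are part of the input and $\rho\ge n^{1-\varepsilon}$. For $\rho>n-2$, in contrast, the core is non-empty and both verification problems are solvable in polynomial time.

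## 1 Introduction

When people divide themselves into groups, a basic question is whether there is a division from which no set of them wants to break away. *Hedonic games* (Drèze and Greenberg, 1980; Banerjee et al., 2001; Bogomolnaia and Jackson, 2002) study this question for players who care only about the membership of their own group. In *additively separable hedonic games (ASHGs)*, a player assigns a number to every other player and adds up the numbers of her partners.

Stable partitions of ASHGs need not exist, and their existence is hard to decide. Sung and Dimitrov (2010) proved NP-hardness for the core and the strict core. Aziz, Brandt, and Seedig (2010) extended this to symmetric preferences. Their proof starts from a game with an empty core and the four values $6$, $5$, $4$, and $-33$, and the reduction adds two more values. They also proved that verifying contractual strict core stability or Pareto optimality of the grand coalition is weakly coNP-complete, using asymmetric preferences. If an arbitrary partition is given as input, verifying Pareto optimality is strongly coNP-complete even for symmetric preferences (Aziz et al., 2011).

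Woeginger (2013) showed that non-emptiness of the core is $\Sigma_2^p$-complete. Peters (2017) proved this for both the core and the strict core in sparse symmetric games with eight distinct values, and pointed to the number of values as a parameter of interest. Ohta et al. (2017) need only the three values $-n$, $0$, and $1$, where $n$ is the number of players, but their games are not symmetric.

For two values, the best-known results are positive. Dimitrov et al. (2006) showed that the core is non-empty under *appreciation of friends* (values $n$ and $-1$) and under *aversion to enemies* (values $1$ and $-n$). These results do not cover the ratios in between, such as the natural case in which a friend counts $+1$ and an enemy counts $-1$. Restricted value sets have also been studied for deviations by single players (Brandt et al., 2022) and for bounded groups that may join a coalition without its consent (Ducoffe et al., 2012). The closest analogue of our results concerns fractional hedonic games, in which values are averaged. There, symmetric values $0$ and $1$ already give empty cores and $\Sigma_2^p$-completeness (Aziz et al., 2019).

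In this paper, we determine how far the set of values in the negative results of Aziz, Brandt, and Seedig (2010) can be reduced. For any two values of opposite sign, we construct a symmetric game with an empty core whose size is optimal up to a constant factor. Hence the ratio $n$ in the two core existence theorems of Dimitrov et al. cannot be lowered by more than a constant factor. We then show that any two rational values of opposite sign can simulate every symmetric ASHG with polynomially bounded integer values. For symmetric games with these two values, this yields $\Sigma_2^p$-completeness for the core and the strict core, and coNP-completeness for the two grand coalition problems. As a consequence, we obtain the complexity of all four problems for every fixed finite set of rational values.

## 2 Preliminaries

An ASHG consists of a finite set $N$ of players and a value $v_i(j)$ for all distinct $i,j\in N$. It is *symmetric* if $v_i(j)=v_j(i)$ for all $i\neq j$. A *coalition* is a non-empty subset of $N$. The utility of player $i$ in a coalition $S\ni i$ is
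$$u(i,S)=\sum_{j\in S\setminus\{i\}}v_i(j).$$
For a partition $\pi$ of $N$, we write $\pi(i)$ for the coalition containing $i$, and $u_\pi(i)=u(i,\pi(i))$. We refer to the partition $\{N\}$ as the *grand coalition*.

We use the following concepts.

- A coalition $S$ *blocks* $\pi$ if $u(i,S)>u_\pi(i)$ for all $i\in S$. The *core* consists of the partitions that no coalition blocks.
- A coalition $S$ *weakly blocks* $\pi$ if $u(i,S)\ge u_\pi(i)$ for all $i\in S$, with at least one strict inequality. The *strict core* consists of the partitions that no coalition weakly blocks.
- A partition $\pi$ is *contractual strict core (CSC) stable* if, for every weakly blocking coalition $S$, some $j\notin S$ has $u(j,\pi(j)\setminus S)<u_\pi(j)$.
- A partition $\pi'$ *dominates* $\pi$ if $u_{\pi'}(i)\ge u_\pi(i)$ for all $i$, with at least one strict inequality. An undominated partition is *Pareto optimal*.

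The strict core is contained in the core, and Pareto optimal partitions are CSC stable. In a core stable partition all utilities are non-negative, since otherwise a singleton blocks.

For $a,b>0$, an *$(a,-b)$-game* is a **symmetric** ASHG in which every value is $a$ or $-b$. Two players are *friends* in the first case and *enemies* in the second. In particular, no value is zero. The *ratio* of the game is $\rho=\max\{a/b,\,b/a\}$.

## 3 Non-emptiness of the core

We first record what happens when the ratio is very large. The statement about the core is essentially due to Dimitrov et al. (2006).

**Proposition 1.** *In $(a,-b)$-games with $n$ players and $\rho>n-2$, the core is non-empty, and CSC stability and Pareto optimality of the grand coalition can be verified in polynomial time.*

*Proof.* Suppose that $b>(n-2)a$. Then a player who has an enemy in her coalition has negative utility. Form a partition by repeatedly removing a largest clique of friends. A blocking coalition $S$ would have to be a clique. The first removed clique that meets $S$ is at least as large as $S$, so their common members do not gain. Hence the partition is core stable.

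If some player has no enemies, every split of the grand coalition hurts her, so the grand coalition is Pareto optimal. Otherwise, split $N$ according to a proper two-coloring of a maximal spanning forest of the enemy graph. Every player loses an enemy and therefore gains, so the grand coalition is not CSC stable.

Now suppose that $a>(n-2)b$. Then a player prefers any coalition containing all her friends to any coalition that does not. Take the partition into connected components of the friendship graph. A blocking coalition would have to be a union of components, and nobody gains in such a union.

If there is only one component, every split of the grand coalition separates two friends, so the grand coalition is Pareto optimal. Otherwise, everybody gains when one component leaves, so it is not CSC stable. ∎

The next example shows that the core can be empty as soon as the number of players exceeds a constant multiple of $\rho$. Its cycle of three overlapping coalitions is taken from the six-player game of Banerjee et al. (2001) and Aziz et al. (2010). Different intensities of friendship are no longer available, so we orient the cycle by deleting matchings between cliques.

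**Example 1.** Scale the values to $1$ and $-r$, where $r=b/a$, and put
$$s=2\lfloor r\rfloor+3,\qquad m=2s+\lceil 3s/r\rceil .$$
The players form disjoint sets $A_1,A_2,A_3$ of size $s$ and $H_1,H_2,H_3$ of size $m$. Indices are taken modulo $3$. The following pairs are friends:

- any two players of $A=A_1\cup A_2\cup A_3$;
- any two players of the same set $H_i$;
- all pairs between $H_i$ and $A_i$;
- all pairs between $H_i$ and $A_{i+1}$, except for the $s$ pairs of one matching that covers $A_{i+1}$.

All other pairs are enemies. For the values $+1$ and $-1$ we have $s=5$ and $m=25$, which gives $90$ players.

**Theorem 1.** *Let $a,b>0$ be real numbers with ratio $\rho$. For every integer $n\ge 27\rho+63$ there is an $(a,-b)$-game with $n$ players and an empty core. There is no such game with $n<\rho+2$ players.*

*Proof.* The second statement follows from Proposition 1.

Example 1 has $9s+3\lceil 3s/r\rceil$ players. This is at most $18r+72$ if $r\ge1$, and at most $30+27/r$ if $r<1$. In both cases it is at most $27\rho+63$. Additional players who are enemies of everybody are alone in every core stable partition, so adding them keeps the core empty. It therefore suffices to show that Example 1 has an empty core.

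Let $Q_i=H_i\cup A_i\cup A_{i+1}$ and $\mu=|Q_i|-1=m+2s-1$. In $Q_i$, the members of $A_i$ have utility $\mu$. Every other member has at most one enemy in $Q_i$, and hence utility at least $\mu-1-r$. Suppose that $\pi$ is core stable.

*Most of each $H_i$ stays together.* Since $H_i$ does not block, some $h_i\in H_i$ has $u_\pi(h_i)\ge m-1$. Put $C_i=\pi(h_i)$ and $c_i=|C_i\cap(A_i\cup A_{i+1})|\le 2s$. Player $h_i$ has at least $m-1$ friends in $C_i$, so
$$|H_i\setminus C_i|\le c_i,\qquad |H_i\cap C_i|\ge m-2s\ge 3s/r. \tag{1}$$
If $C_i=C_j$ for some $i\ne j$, then (1) gives $u_\pi(h_i)\le m-1+2s-3s<m-1$. Thus $C_1,C_2,C_3$ are distinct, and
$$c_1+c_2+c_3\le 3s. \tag{2}$$

*Each $C_i$ is contained in $Q_i$.* A player $x\in C_i\setminus Q_i$ is an enemy of all of $H_i$. Her utility is non-negative, so by (1) she has at least $3s$ friends in $C_i$. If $x\in H_j$ with $j\neq i$, these friends lie in $(H_j\cup A)\setminus C_j$, so there are at most $(c_j-1)+(3s-c_j)<3s$ of them. Hence $C_i$ contains no such player. If $x\in A_{i+2}$, it follows that all her friends in $C_i$ lie in $A$, and again there are fewer than $3s$.

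*The remaining players have low utility.* By (1), the number of players outside $C_1\cup C_2\cup C_3$ is at most
$$\sum_i c_i+\Bigl(3s-\sum_i c_i\Bigr)=3s.$$
Each of them has utility at most $3s-1$. This is less than $\mu-1-r$, because $m>2s>s+1+r$.

*The three coalitions compete for $A$.* Fix $i$. Since $Q_i$ does not block, some $x\in Q_i$ has
$$u_\pi(x)\ge u(x,Q_i)\ge\mu-1-r.$$
By the previous step, $x\in C_j$ for some $j$. If $j=i-1$, then $x\in Q_i\cap Q_{i-1}=A_i$. Such a player has only $\mu-1$ friends in $Q_{i-1}$, which contradicts $u_\pi(x)\ge u(x,Q_i)=\mu$. So $j\in\{i,i+1\}$. From $u_\pi(x)\le|C_j|-1\le m+c_j-1$ and integrality, we get
$$c_j\ge 2s-1-\lfloor r\rfloor .$$
No index belongs to all three pairs $\{i,i+1\}$, so this inequality holds for two different indices $j$. Then $c_1+c_2+c_3\ge 4s-2-2\lfloor r\rfloor=3s+1$, contradicting (2). ∎

## 4 Simulation by two values

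We now turn an arbitrary symmetric game into an $(a,-b)$-game. Each player $i$ is replaced by a *block* $B_i$ of players, and each value is encoded by the density of friendships between two blocks. For a set $S$ of original players, write $B_S=\bigcup_{i\in S}B_i$. For a partition $\pi$, write $\hat\pi=\{B_S: S\in\pi\}$.

Replacing weights by pseudorandom graphs is a known technique for optimization problems (Crescenzi et al., 2001). Here an approximation of the total weight is not enough. A blocking coalition must satisfy every one of its members, it may cut through blocks, and an arbitrarily small error can break a tie and destroy strict core stability.

**Theorem 2.** *Fix $\gamma>0$. Let $a,b,W$ be positive integers, and let $G$ be a symmetric ASHG with players $1,\dots,k$ and integer values in $[-W,W]$. In time polynomial in $a+b$, $k$, and $W$, one can construct an $(a,-b)$-game $\hat G$ with blocks $B_1,\dots,B_k$ and $O\bigl((a+b)^{1+\gamma}(kW)^{52}\bigr)$ players such that the following hold.*

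1. *If the core of $\hat G$ is non-empty, then so is the core of $G$.*
2. *If $\pi$ is strict core stable in $G$, then $\hat\pi$ is strict core stable in $\hat G$.*
3. *If $\pi$ is Pareto optimal in $G$, then $\hat\pi$ is Pareto optimal in $\hat G$.*
4. *If $\pi$ is not CSC stable in $G$, then $\hat\pi$ is not CSC stable in $\hat G$.*

We have not tried to optimize the exponent. The proof takes up the rest of this section. We first need pseudorandom graphs with exactly prescribed size and degree, which a standard derandomization provides. Let $J$ denote an all-ones matrix and $\|\cdot\|$ the spectral norm.

**Lemma 1.** *Fix an integer $t\ge1$. Let $\ell$ and $d$ be even integers with $D=\min\{d,\ell-d\}\ge2$. In time polynomial in $\ell$, one can construct a symmetric $\ell\times\ell$ matrix $P_d$ with entries in $\{0,1\}$, zero diagonal, all row sums equal to $d$, and*
$$\|P_d-(d/\ell)J\|\le 12t\,\ell^{1/(2t)}\sqrt D .$$

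*Proof.* For $1\le j<\ell/2$, let $R_j$ be the adjacency matrix of the graph on $\mathbb Z_\ell$ that joins $x$ to $x\pm j$. Put $p=d/\ell$. Let the $\xi_j\in\{0,1\}$ be independent with mean $p$, and let $F=\sum_j(\xi_j-p)R_j$.

The matrix $F$ is circulant. For each $\ell$-th root of unity $\omega$, it has the eigenvalue $\sum_jY_j$, where $Y_j=(\xi_j-p)(\omega^j+\omega^{-j})$. The $Y_j$ are independent real variables with mean zero. They satisfy $|Y_j|\le2$ and $\sum_j\mathbb E Y_j^2\le 2\ell p(1-p)\le2D$.

Expand $\mathbb E(\sum_jY_j)^{2t}$ and group the terms by the partition of the $2t$ factors into classes with equal index. Terms with a class of size one vanish. A class of size $e\ge2$ contributes a factor of at most $\sum_j\mathbb E|Y_j|^e\le2^eD$, and there are at most $t$ classes. There are at most $(2t)^{2t}$ partitions. Summing over the $\ell$ eigenvalues gives
$$\mathbb E\operatorname{tr}F^{2t}\le\ell\,(4t)^{2t}D^t .$$

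The trace is an explicit polynomial of degree at most $2t$ in the $\xi_j$ with rational coefficients, so its conditional expectations can be computed exactly in polynomial time. Fix the $\xi_j$ one at a time without increasing the conditional expectation. The result satisfies
$$\|F\|\le\lambda:=4t\,\ell^{1/(2t)}\sqrt D .$$

The row sum $2\sum_j\xi_j-d+2p$ is an eigenvalue of $F$. Hence we can achieve $2\sum_j\xi_j=d$ by changing at most $(\lambda+2)/2$ of the $\xi_j$. This increases $\|F\|$ by at most $\lambda+2$. Now let $P_d=\sum_j\xi_jR_j$. Since $J-\sum_jR_j$ is a sum of two permutation matrices, $\|P_d-pJ\|\le2\lambda+4\le3\lambda$. ∎

**The construction.** Fix an integer $t\ge\max\{2,2/\gamma\}$ and put
$$\Delta=kW,\qquad L=24\Delta^3,\qquad \delta=\frac{3\Delta}{L}=\frac1{8\Delta^2},\qquad \eta=L^{-2}.$$
Let $w_{ij}=v_i(j)$ for $i\ne j$, and let $w_{ii}=L$. The large diagonal entries will hold the blocks together. Note that $k\le\Delta$ and $\sum_{j\ne i}|w_{ij}|\le\Delta$. Further, put
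$$c=a+b,\qquad h=2(36t)^4L^{16}\lceil c^{2/t}\rceil,\qquad g=\min\{a,b\}\,h,\qquad \ell=2Lch .$$
Each block has $\ell$ players, so the total $k\ell$ is within the claimed bound. Define
$$d_{ij}=\frac bc\,\ell+g\,w_{ij}=2Lbh+g\,w_{ij}.$$
These numbers are even, and $Lg\le\min\{d_{ij},\ell-d_{ij}\}\le3Lg$. The friendship graph of $\hat G$ has the adjacency matrix $P$ whose $(i,j)$ block is the matrix $P_{d_{ij}}$ of Lemma 1. The matrix $P$ is symmetric and has zero diagonal.

For a matrix $T$ indexed by the players of $\hat G$, write $T(X,Y)=\sum_{x\in X,\,y\in Y}T_{xy}$ and $T(x,Y)=T(\{x\},Y)$. Let
$$U=\frac1g\Bigl(P-\frac bc\,J\Bigr).$$
The utility of $x$ in a coalition $C\ni x$ of $\hat G$ is $cg\,U(x,C)+b$. We may therefore compare coalitions of $\hat G$ by $U(x,C)$, and we reserve the letter $u$ for utilities in $G$.

For $x\in B_i$ we have exactly $U(x,B_j)=w_{ij}$. Hence
$$U(x,B_S)=L+u(i,S)\qquad\text{for } i\in S,\ x\in B_i. \tag{3}$$

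Decompose $U=M+E$, where $M_{xy}=w_{ij}/\ell$ for $x\in B_i$ and $y\in B_j$. With $\alpha_j(C)=|C\cap B_j|/\ell$, we have
$$M(x,C)=L\,\alpha_i(C)+\sum_{j\ne i}w_{ij}\,\alpha_j(C)\qquad\text{for }x\in B_i, \tag{4}$$
and the sum in (4) has absolute value at most $\Delta$.

The $(i,j)$ block of $E$ is $(P_{d_{ij}}-(d_{ij}/\ell)J)/g$. Using Lemma 1 together with $g\ge h$, $k\le L$, and $t\ge2$, we obtain
$$\|E\|\le k\cdot12t\,(2Lch)^{1/(2t)}\sqrt{3L/g}\le36t\,L^2c^{1/(2t)}h^{-1/4}\le\eta .$$
Thus, for all sets $X,Y$ of players and all $j$,
$$E(X,B_j)=0,\qquad |E(X,Y)|\le\eta\sqrt{|X|\,|Y|}. \tag{5}$$

The next lemma rounds a core stable partition of $\hat G$ to one of $G$. Its deletion process is of a kind familiar from spectral graph algorithms (see, e.g., Alon and Kahale, 1997).

**Lemma 2.** *If the core of $\hat G$ is non-empty, then so is the core of $G$.*

*Proof.* Let $\Pi$ be core stable in $\hat G$. Call a player $x$ *exceptional* if $|E(x,\Pi(x))|>1/8$. Writing $\mathbf 1_C$ for the indicator vector of $C$, we have
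$$\sum_xE(x,\Pi(x))^2\le\sum_{C\in\Pi}\|E\mathbf 1_C\|^2\le\eta^2k\ell .$$
So at most $64\eta^2k\ell$ players are exceptional.

We claim that for every coalition $S$ of $G$ there are $i\in S$ and $x\in B_i$ with
$$M(x,\Pi(x))\ge L+u(i,S)-3/8. \tag{6}$$

Let $Z$ initially be the set of exceptional players in $B_S$, and let $z$ be its initial size. As long as some $x\in B_S\setminus Z$ has $U(x,Z)>1/4$, add $x$ to $Z$. If $z=0$, no step is made. Each step increases $U(Z,Z)$ by
$$2U(x,Z)+U_{xx}>1/2-1/g\ge1/4.$$
On the other hand, whenever $|Z|\le2z$,
$$|U(Z,Z)|\le\frac{L|Z|^2}{\ell}+\eta|Z|\le2z\,(128Lk\eta^2+\eta)\le\frac z8 ,$$
where we used $k\le L/24$ and $L\ge24$. If $z>0$, the process therefore cannot make $z$ steps. In either case it ends with $|Z|\le2z<\ell$.

The set $T=B_S\setminus Z$ is non-empty and contains no exceptional player. By (3), every $x\in T\cap B_i$ has $U(x,T)\ge L+u(i,S)-1/4$. Since $T$ does not block $\Pi$, some $x\in T$ has $U(x,\Pi(x))\ge U(x,T)$. This player satisfies (6).

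Applying (6) to $S=\{i\}$ and using (4), we find a coalition $C_i\in\Pi$ with
$$\alpha_i(C_i)\ge1-(\Delta+3/8)/L\ge1-\delta .$$
Define a partition $\pi$ of $G$ by putting $i$ and $j$ together if and only if $C_i=C_j$. Then $\alpha_j(C_i)\ge1-\delta$ for $j\in\pi(i)$, and $\alpha_j(C_i)\le\delta$ otherwise.

For $x\in B_i\cap C_i$, equation (4) gives $M(x,\Pi(x))\le L+u_\pi(i)+\delta\Delta$. For $x\in B_i\setminus C_i$, it gives $M(x,\Pi(x))\le L\delta+\Delta=4\Delta\le L+u_\pi(i)$. So every $x\in B_i$ satisfies
$$M(x,\Pi(x))\le L+u_\pi(i)+1/8 .$$
Together with (6), this shows that every coalition $S$ has a member $i$ with $u(i,S)\le u_\pi(i)+1/2$. Utilities in $G$ are integers, so $S$ does not block $\pi$. ∎

For the other direction, we round a coalition of $\hat G$ to one of $G$. Part (c) of the following lemma deals with ties.

**Lemma 3.** *Let $\pi$ be a partition of $G$, and let $C$ be a coalition of $\hat G$ in which every member is at least as well off as in $\hat\pi$. Put*
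$$S=\{i:\alpha_i(C)>1/2\},\qquad X=C\setminus B_S,\qquad Y=B_S\setminus C.$$

*(a) The set $S$ is non-empty, and $|X|\le|Y|\le\delta|S|\ell$.*

*(b) Every $i\in S$ satisfies $u(i,S)\ge u_\pi(i)$.*

*(c) If $u(i,S)=u_\pi(i)$ for all $i\in S$, then $C=B_S$.*

*Proof.* Write $\alpha_j=\alpha_j(C)$. By (3), the assumption says that
$$U(x,C)\ge L+u_\pi(i)\ge L-\Delta\qquad\text{for all $i$ and all }x\in C\cap B_i. \tag{7}$$

(a) Let $i\in S$ and average (7) over $C\cap B_i$. By (5), the contribution of $E$ is at most $\eta\sqrt{|C|/|C\cap B_i|}\le\eta\sqrt{2k}\le1/4$. Hence
$$L+u_\pi(i)\le L\alpha_i+\sum_{j\ne i}w_{ij}\alpha_j+\frac14 . \tag{8}$$
This gives $L(1-\alpha_i)\le2\Delta+1/4$. Thus $1-\alpha_i\le\delta$, and $|Y|\le\delta|S|\ell$.

Every $x\in X$ has $M(x,C)\le L/2+\Delta$ by (4). Summing (7) over $X$ and using (5), we get
$$(L/2-2\Delta)|X|\le E(X,C)=E(X,X)-E(X,Y)\le\eta|X|+\eta\sqrt{|X|\,|Y|}.$$
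Since $L/2-2\Delta>2\eta$, this rules out $|X|>|Y|$. If $S$ were empty, then $Y$ would be empty, and so would $X=C$. Hence $S$ is non-empty.

(b) We have $\alpha_j\ge1-\delta$ for $j\in S$, and $\alpha_j\le|X|/\ell\le k\delta$ for $j\notin S$. The sum in (8) therefore differs from $u(i,S)$ by at most $k\delta\Delta\le1/8$. It follows that $u_\pi(i)\le u(i,S)+3/8$, and both utilities are integers.

(c) Let $K=C\cap B_S$. By (3), (7), and the assumed equalities, every $x\in K$ has $U(x,C)\ge U(x,B_S)$, that is, $U(x,X)\ge U(x,Y)$. Summing over $K$ and using the symmetry of $U$ gives
$$U(Y,K)\le U(X,K).$$
For $y\in Y$ we have $M(y,K)\ge L/2-\Delta$, and $E(Y,K)=-E(Y,Y)$. Thus
$$U(Y,K)\ge(L/2-\Delta-\eta)|Y|.$$
For $x\in X$ we have $M(x,K)\le\Delta$, because $K$ misses the block of $x$. Also $E(X,K)=-E(X,Y)$. Since $|X|\le|Y|$, we obtain
$$U(X,K)\le(\Delta+\eta)|Y|.$$
The three inequalities force $Y=\emptyset$. By (a), $X=\emptyset$ as well. ∎

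*Proof of Theorem 2.* Statement 1 is Lemma 2.

For statement 2, suppose that $C$ weakly blocks $\hat\pi$, and apply Lemma 3. Since $S$ does not weakly block $\pi$, all inequalities in (b) are equalities. Hence $C=B_S$. By (3), no member of $C$ gains, a contradiction.

For statement 3, suppose that $\Pi$ dominates $\hat\pi$. Lemma 3 applies to every $C\in\Pi$ and yields sets $S(C)$ and $X(C)$. The sets $S(C)$ are non-empty and pairwise disjoint, so
$$\sum_{C\in\Pi}|X(C)|\le\delta k\ell<\ell .$$
If some $i$ belonged to no $S(C)$, then all $\ell$ players of $B_i$ would be counted in this sum. Hence the sets $S(C)$ form a partition of $G$. By (b), nobody is worse off in this partition than in $\pi$. As $\pi$ is Pareto optimal, everybody is indifferent. By (c), $C=B_{S(C)}$ for all $C\in\Pi$. So nobody gains in $\Pi$, a contradiction.

For statement 4, let $S$ weakly block $\pi$ without hurting any other player. When $B_S$ breaks off from $\hat\pi$, all coalitions before and after are unions of blocks. By (3), $B_S$ weakly blocks $\hat\pi$ and hurts nobody. ∎

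**Remark 1.** Fix $0<\varepsilon<1$. At polynomial cost, Theorem 2 can be made to produce games with $n$ players and ratio at least $n^{1-\varepsilon}$. Take $\gamma=\varepsilon$ and let $(a,b)$ be $(1,\rho)$ or $(\rho,1)$. Then $n\le\kappa\rho^{1+\varepsilon}(kW)^{52}$ for an integer constant $\kappa$. Choose
$$\rho=\bigl(\kappa(kW)^{52}\bigr)^{\lceil1/\varepsilon^2\rceil}.$$
This is polynomial in $kW$, and $n^{1-\varepsilon}\le\kappa(kW)^{52}\rho^{1-\varepsilon^2}\le\rho$.

## 5 Core and strict core

Theorem 2 transfers a non-empty strict core and an empty core from $G$ to $\hat G$. We therefore need hard instances in which one of these two cases always occurs. The following result is Theorem 2 of Peters (2017), in the form of the equivalence (i)–(iii) established in its proof.

**Fact (Peters, 2017).** *There is a polynomial-time map from instances of a $\Sigma_2^p$-complete problem to symmetric ASHGs with integer values in $[-100,30]$ such that yes-instances yield games with a non-empty strict core and no-instances yield games with an empty core.*

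**Theorem 3.** *For all fixed rational $a,b>0$, deciding whether an $(a,-b)$-game has a non-empty core is $\Sigma_2^p$-complete, and so is deciding whether it has a non-empty strict core.*

*For every fixed $\varepsilon>0$, both problems are also $\Sigma_2^p$-complete for $n$-player $(1,-\rho)$-games, and for $n$-player $(\rho,-1)$-games, where the integer $\rho\ge n^{1-\varepsilon}$ is part of the input.*

*Proof.* Both problems ask whether there is a partition such that every coalition passes a polynomial-time test, so they are in $\Sigma_2^p$.

For hardness, scale $a$ and $b$ to integers and apply Theorem 2 with $W=100$ to the game $G$ given by the Fact. For a yes-instance, $\hat G$ has a non-empty strict core by statement 2, and hence a non-empty core. For a no-instance, $\hat G$ has an empty core by statement 1, and hence an empty strict core. The second part follows in the same way from Remark 1. ∎

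By Proposition 1, the statement about the core does not extend to $\varepsilon=0$.

## 6 Contractual strict core and Pareto optimality

The reduction of Aziz et al. (2010) for the grand coalition uses asymmetric values written in binary, so Theorem 2 does not apply to it. We give a symmetric reduction with small values from the following NP-complete problem (Garey and Johnson, 1979).

**Name:** ExactCoverBy3Sets (E3C)
**Instance:** A finite set $R$ and a family $\mathcal S$ of three-element subsets of $R$.
**Question:** Does some subfamily of $\mathcal S$ contain each element of $R$ exactly once?

**Theorem 4.** *For all fixed rational $a,b>0$, verifying that the grand coalition of an $(a,-b)$-game is CSC stable is coNP-complete, and so is verifying that it is Pareto optimal.*

*For every fixed $\varepsilon>0$, both problems are also coNP-complete for $n$-player $(1,-\rho)$-games, and for $n$-player $(\rho,-1)$-games, where the integer $\rho\ge n^{1-\varepsilon}$ is part of the input.*

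*Proof.* A deviating coalition or a dominating partition certifies a negative answer, so both problems are in coNP.

Given an instance $(R,\mathcal S)$ of E3C, let $W=|\mathcal S|+2$. Define a symmetric game $G$ with players $p$ and $q$, two players $e^+,e^-$ for each $e\in R$, and a player $z_s$ for each $s\in\mathcal S$. The non-zero values are:

- $v_p(q)=-1$;
- $v_p(e^+)=v_p(e^-)=W$ for all $e\in R$;
- $v_q(e^+)=-1$ and $v_q(e^-)=1$ for all $e\in R$;
- $v_{z_s}(e^+)=1$ and $v_{z_s}(e^-)=-1$ for all $s\in\mathcal S$ and $e\in s$.

Suppose that $\mathcal S'$ is an exact cover, and let $\{q\}\cup\{z_s:s\in\mathcal S'\}$ leave the grand coalition. Players $p$ and $q$ each gain $1$. For every other player, the values of the lost partners sum to zero. So the grand coalition of $G$ is not CSC stable.

Conversely, suppose that a partition $\pi$ dominates the grand coalition. A player $e^+$ or $e^-$ who is separated from $p$ loses $W$ and gains at most $|\mathcal S|+1$. Hence all these players belong to $\pi(p)$.

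Let $\mathcal S'=\{s:z_s\notin\pi(p)\}$, and let $d_e$ be the number of sets in $\mathcal S'$ that contain $e$. Let $\chi=1$ if $q\notin\pi(p)$, and $\chi=0$ otherwise. Player $e^+$ gains $\chi-d_e$ and player $e^-$ gains $d_e-\chi$. Therefore $d_e=\chi$ for all $e$. If $\chi=0$, then $\mathcal S'$ is empty and $\pi$ is the grand coalition, which is impossible. So $\chi=1$, and $\mathcal S'$ is an exact cover.

Now scale $a$ and $b$ to integers and apply Theorem 2. If there is an exact cover, the grand coalition of $\hat G$ is not CSC stable by statement 4, and hence not Pareto optimal. If there is none, it is Pareto optimal by statement 3, and hence CSC stable. The second part again follows from Remark 1. ∎

We can now classify all fixed finite sets of rational values.

**Corollary 1.** *Let $V$ be a fixed finite set of rational numbers, and consider ASHGs with values in $V$. The following statements hold both with and without the restriction to symmetric games.*

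1. *If $V$ contains a positive and a negative number, then non-emptiness of the core and of the strict core are $\Sigma_2^p$-complete, and CSC stability and Pareto optimality of the grand coalition are coNP-complete.*
2. *Otherwise, the strict core is always non-empty, and both properties of the grand coalition can be verified in polynomial time.*

*Proof.* Hardness in the first case follows from Theorems 3 and 4, and the membership arguments apply to all ASHGs.

If no value is negative, the grand coalition gives every player her largest possible utility. It is then strict core stable and Pareto optimal. If no value is positive, the same is true of the partition into singletons. In that case the grand coalition is Pareto optimal if all values are zero. Otherwise, a player who assigns a negative value gains by leaving alone and hurts nobody, so the grand coalition is not CSC stable. ∎

## 7 Conclusion and Discussion

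We have shown that empty cores and the hardness results of Aziz, Brandt, and Seedig (2010) need only symmetric friendship and enmity, each with a single intensity. What guarantees a non-empty core in the friend-oriented and enemy-oriented models is that the ratio of the two values is at least linear in the number of players.

Three gaps remain. First, the bounds $\rho+2$ and $27\rho+63$ in Theorem 1 differ by a constant factor, and we do not know the smallest $(1,-1)$-game with an empty core. Secondly, our hardness results reach the ratio $n^{1-\varepsilon}$, whereas empty cores occur up to the ratio $(n-63)/27$. We leave open whether $\Sigma_2^p$-hardness extends to some linear ratio. Finally, for fixed $a$ and $b$ the simulation produces dense friendship graphs. It would be interesting to know the complexity of $(1,-1)$-games in which each player has a bounded number of friends.
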